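# A BIRTHDAY THRESHOLD FOR EMPIRICAL BAYES ESTIMATION OF A DISCRETE DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

### Abstract

Distributions $P_1,P_2,\dots$ are drawn independently from an unknown prior, and a sample of size $m$ is taken from each. The distribution function of $P_{n+1}$ is to be estimated from the first $n+1$ samples, under squared error integrated against a probability measure. Korwar and Hollander showed that the Bayes risk can be attained as $n\to\infty$ when the prior is a Dirichlet process. We assume only that each $P_i$ is supported on at most $k$ points, which are unknown and may vary with $i$. If $m\to\infty$ and $k/m^{3/2}\to\infty$, the minimax value of the limiting regret is shown to be $(1+o(1))e^{-m^2/(2k)}/(4m)$. To first order, this is the minimax risk without past data times the probability that $m$ birthdays in a year of $k$ days are distinct. The minimax limiting regret is $o(1/m)$ if and only if $k=o(m^2)$. This threshold persists when the $k$ points need only carry a fixed fraction of the mass greater than one half. We also give one estimator whose limiting regret, for every prior and $m\ge5$, is at most $Cm^{-1}(Ee^{-cT^2/m})^{1/2}$, where $T$ is the number of repeated observations in a sample. The same results hold for the mean of a distribution on $[0,1]$.

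**1. Introduction.** Let $P_1,P_2,\dots$ be independent random distributions on $\mathbb R$ with a common prior $\Pi$. Given these, let $\mathbf X_i=(X_{i1},\dots,X_{im})$ be independent samples from the $P_i$, with sample distribution functions $\hat F_i$. We wish to estimate the distribution function $F$ of $P_{n+1}$ by a function $G_n$ computed from $\mathbf X_1,\dots,\mathbf X_{n+1}$. The loss is
$$\int (F(t)-G_n(t))^2\,dW(t),\tag{1.1}$$
where $W$ is a given probability measure. We do not require $G_n$ to be monotone, since projecting it in $L^2(W)$ onto the nondecreasing $[0,1]$-valued functions cannot increase the loss.

The Bayes estimator is $\tilde F(t)=E\{F(t)\mid \mathbf X_{n+1}\}$. Write $R(\Pi)$ for its risk and $R_n(G,\Pi)$ for the overall expected loss of $G_n$. The *limiting regret* of $G=\{G_n\}$ is
$$\rho(G,\Pi)=\limsup_{n\to\infty}\{R_n(G,\Pi)-R(\Pi)\}=\limsup_{n\to\infty}E\int(G_n-\tilde F)^2dW.\tag{1.2}$$
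Asymptotic optimality, as defined by Robbins [14], means $\rho(G,\Pi)=0$.

Suppose $\Pi$ is Ferguson's [6] Dirichlet process with parameter $\alpha$ of known total mass $M$. Korwar and Hollander [10] proved the asymptotic optimality of
$$K_n=\pi_m\,n^{-1}\sum_{i=1}^n\hat F_i+(1-\pi_m)\hat F_{n+1},\qquad \pi_m=M/(M+m),\tag{1.3}$$
and Zehnwirth [18] removed the need to know $M$. For a general prior there is an obstacle. The value $\tilde F(t)$ is the conditional probability that an $(m+1)$st observation is at most $t$, whereas the past reveals only the joint law of $m$ observations.

Two responses are known. Johns [9] and Ignatiadis, Saha, Sun and Muralidharan [8] hold one observation out, and so attain or improve on the Bayes risk for samples of size $m-1$. Skibinsky [16] showed that for zero-one observations the obstacle costs at most $2^{-m}$. Recently Li and Yang [11] found the exact exponential rate $(3.583\ldots)^{-m}$ of the regret in that case, and extended the bound $2^{-m}$ to binary responses with a monotone regression function. These results do not tell us how closely the Bayes risk can be approached when the distributions have many atoms in unknown places, as those drawn from a Dirichlet process do.

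In this paper we keep the discreteness of the Dirichlet process and drop its other properties. Let $\mathcal P(k,\eta)$ be the class of distributions that give mass at least $1-\eta$ to some set of at most $k$ points. The set may depend on the distribution. Put
$$\rho(m,k,\eta)=\inf_G\ \sup_\Pi\ \rho(G,\Pi),\tag{1.4}$$
where $\Pi$ ranges over all priors concentrated on $\mathcal P(k,\eta)$. Note that the limit in $n$ is taken first, for each prior separately. Our main result is
$$\rho(m,k,0)\sim\frac1{4m}\exp\Big(-\frac{m^2}{2k}\Big)\qquad(m\to\infty,\ \ k/m^{3/2}\to\infty).\tag{1.5}$$

With no past samples the minimax risk is asymptotic to $1/(4m)$ (Phadia [13]). Thus, when $k\gg m^2$, an unlimited past is of no first-order use in the worst case. When $k\ll m^2$, the regret is an exponentially small fraction of that risk. This includes the range $m\ll k\ll m^2$, where a sample may miss nearly all the mass of its distribution.

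Our estimators overwrite some observations of each past sample by copies of others. The altered sample still has length $m$, and an overwritten observation is free to play the part of the $(m+1)$st. An alternating sum over the number of copies cancels nearly all of the resulting distortion. Copying was used by Axelrod, Garg, Sharan and Valiant [1], who showed that order $\sqrt k$ observations are necessary and sufficient to imitate a sample with one more observation, within a fixed total variation error. Formula (1.5) requires an exponentially small error on one side, and priors with exactly equal sampling laws on the other.

Section 2 proves the upper bound in (1.5), and Section 3 the lower bound. Section 4 shows that the threshold $k\asymp m^2$ persists for each fixed $\eta<1/2$, and gives a bound valid for every prior. Section 5 makes comparisons with (1.3) and with the hold-out method. Section 6 treats the mean. Throughout, $c$ and $C$ denote positive absolute constants.

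**2. An estimator for distributions on at most $k$ points.** Let $\mathcal C$ be a partition of $\mathbb R$ into $L$ Borel cells. For $z\in\mathbb R^m$, let $[z]\in\mathcal C^m$ list the cells of its coordinates. For a distribution $P$, a cell $x$ and $\mathbf x\in\mathcal C^m$, write
$$p(x)=P(x),\qquad p(\mathbf x)=\prod_jp(x_j),\qquad q(\mathbf x)=Ep(\mathbf x).$$
The symbol $E_P$ denotes expectation over a sample $\mathbf X=(X_1,\dots,X_m)$ from a fixed $P$. Let $\tilde F_{\mathcal C}(t)=E\{F(t)\mid[\mathbf X_{n+1}]\}$ be the Bayes estimator for grouped data, and let $R_{\mathcal C}(\Pi)$ be its risk.

A *kernel* is a measurable function $h(\mathbf x,t;z)$ with $\sum_{\mathbf x}|h(\mathbf x,t;z)|\le2^m$. Its *bias* is
$$V_P(\mathbf x,t)=F(t)p(\mathbf x)-E_Ph(\mathbf x,t;\mathbf X).\tag{2.1}$$
The associated estimator is
$$G_n(t)=\left\langle\frac{\sum_{i\le n}h([\mathbf X_{n+1}],t;\mathbf X_i)}{\sum_{i\le n}1\{[\mathbf X_i]=[\mathbf X_{n+1}]\}}\right\rangle,\tag{2.2}$$
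where $\langle\cdot\rangle$ denotes truncation to $[0,1]$, and a ratio with denominator zero is read as zero.

**LEMMA 2.1.** *Let $\delta_n=2^{m+1}(L^m/n)^{1/2}$. For every prior and every $t$,*
$$E|G_n(t)-\tilde F_{\mathcal C}(t)|\le E\sum_{\mathbf x}|V_P(\mathbf x,t)|+\delta_n.\tag{2.3}$$
*If $V_P(\mathbf x,t)=0$ whenever $p(\mathbf x)=0$, then also*
$$E(G_n(t)-\tilde F_{\mathcal C}(t))^2\le E\sum_{\mathbf x}V_P(\mathbf x,t)^2/p(\mathbf x)+2\delta_n.\tag{2.4}$$

PROOF. Fix $t$, and regard all quantities as functions of $\mathbf x=[\mathbf X_{n+1}]$. Put $H=Eh$, and let $\hat H,\hat q$ be the averages over the past samples that estimate $H,q$. Let $g=\langle H/q\rangle$. Since $G_n\hat q=\min(\hat H^+,\hat q)$ and $gq=\min(H^+,q)$,
$$q|G_n-g|\le|\hat H-H|+2|\hat q-q|.$$
By the Cauchy–Schwarz inequality,
$$\sum_{\mathbf x}E|\hat H-H|\le\Big(L^m\sum_{\mathbf x}Eh^2/n\Big)^{1/2}\le2^m(L^m/n)^{1/2}.$$
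Likewise $\sum_{\mathbf x}E|\hat q-q|\le(L^m/n)^{1/2}$. Hence $E|G_n-g|\le\delta_n$.

Next, $q\tilde F_{\mathcal C}=H+EV_P$ and $0\le\tilde F_{\mathcal C}\le1$, so $|g-\tilde F_{\mathcal C}|\le|EV_P|/q$ wherever $q>0$. This gives (2.3). For (2.4), use $(G_n-\tilde F_{\mathcal C})^2\le(g-\tilde F_{\mathcal C})^2+2|G_n-g|$ and $(EV_P)^2\le q\,E(V_P^2/p)$. ∥

Unless a fixed partition is specified, $G_n$ uses a partition $\mathcal C_n$ with $L_n$ cells. The $\mathcal C_n$ are nested, generate the Borel sets, and satisfy $L_n^m/n\to0$. Then $\delta_n\to0$, and martingale convergence and bounded convergence give
$$E\int(\tilde F_{\mathcal C_n}-\tilde F)^2dW\to0.\tag{2.5}$$

We now choose the kernel. Let $z^{(j)}$ be obtained from $z$ by overwriting $z_2,z_4,\dots,z_{2j}$ with $z_1,z_3,\dots,z_{2j-1}$. Let $Q(\mathbf x;z)$ be the proportion of the $m!$ rearrangements of $[z]$ that equal $\mathbf x$. For integers $0\le r\le(m-1)/2$, define
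$$h_r(\mathbf x,t;z)=1\{z_m\le t\}Q(\mathbf x;z)+\big(1\{z_2\le t\}-1\{z_m\le t\}\big)\sum_{j=1}^r(-1)^{j-1}\binom rjQ(\mathbf x;z^{(j)}).$$
Each $h_r$ is a kernel, and so is the weighted average
$$h=\frac{\sum_rb_rh_r}{\sum_rb_r},\qquad b_r=\frac{(m-1)!}{(m-1-2r)!\,\prod_{i=1}^r2i(k+2i-1)}.\tag{2.6}$$

**THEOREM 2.2.** *Let $m,k\ge2$, let $G_n$ be given by (2.2) and (2.6), and put*
$$\varepsilon_{m,k}=\prod_{i=0}^{m-2}\frac{k+i}{k+2i}\ \le\ \exp\Big\{-\frac{(m-1)(m-2)}{2(k+2m)}\Big\}.\tag{2.7}$$

*(a) For every prior concentrated on $\mathcal P(k,0)$,*
$$\rho(G,\Pi)\le\frac{\varepsilon_{m,k}}m\,E\int F(1-F)\,dW\le\frac{\varepsilon_{m,k}}{4m}.$$

*(b) If a fixed partition with at most $k$ cells is used, then for every prior, discrete or not, and every $n$,*
$$R_n(G,\Pi)\le R_{\mathcal C}(\Pi)+\frac{\varepsilon_{m,k}}{4m}+2^{m+2}(k^m/n)^{1/2}.$$

The middle expression in (a) is $\varepsilon_{m,k}$ times the risk of the sample distribution function.

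PROOF. The inequality in (2.7) follows on writing the factors as $1-i/(k+2i)$. In both parts, $P$ charges $d+1\le k$ cells. By (2.4) and (2.5), it suffices to prove that for each such $P$ and each $t$,
$$\sum_{\mathbf x}V_P(\mathbf x,t)^2/p(\mathbf x)\le\varepsilon_{m,k}F(t)(1-F(t))/m.\tag{2.8}$$
Copying introduces no new cell, so $V_P$ vanishes where $p(\mathbf x)$ does. We discard the cells of probability zero.

We first identify the bias. Put
$$u(x,y)=1-\frac{1\{x=y\}}{p(x)},\qquad f(x)=F(t)-P\big((-\infty,t]\mid x\big).$$
In $L^2(p)$ the function $f$ has mean zero, and $\|f\|^2\le F(t)(1-F(t))$. Let $v_r(\mathbf x)$ be the average, over all permutations of the coordinates, of
$$u(x_1,x_2)\,u(x_3,x_4)\cdots u(x_{2r-1},x_{2r})\,f(x_m).$$
The signed measure $p(x)p(y)u(x,y)$ is the law of two independent cells minus the law of one cell written twice. Multiplying out the $r$ factors therefore gives
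$$p(\mathbf x)v_r(\mathbf x)=\sum_{j=0}^r(-1)^j\binom rjE_P\big[(F(t)-1\{X_m\le t\})\,Q(\mathbf x;\mathbf X^{(j)})\big].$$
For $j\ge1$, the observation $X_2$ is independent of $\mathbf X^{(j)}$, whose last coordinate is $X_m$. In these terms we may replace $F(t)$ by $1\{X_2\le t\}$. Thus the bias of $h_r$ is exactly $p(\mathbf x)v_r(\mathbf x)$.

We next compute the inner products of the $v_r$ in $L^2(p^{\otimes m})$. We may assume $f\ne0$. Choose an orthonormal basis $e_0=1,e_1,\dots,e_d$ of $L^2(p)$ with $f=\|f\|e_1$. Completeness of the basis gives $u(x,y)=-\sum_{i=1}^de_i(x)e_i(y)$.

Associate the symmetrization of $e_{i_1}(x_1)\cdots e_{i_m}(x_m)$ with the monomial $s_{i_1}\cdots s_{i_m}=s^\nu$, in multi-index notation. Different monomials correspond to orthogonal functions, and $s^\nu$ corresponds to a function of squared norm $\nu!/m!$. The function $v_r$ corresponds to
$$(-1)^r\|f\|\,s_0^{\,m-1-2r}\,s_1|s|^{2r},\qquad |s|^2=s_1^2+\dots+s_d^2.$$
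The powers of $s_0$ differ, so the $v_r$ are orthogonal.

In the classical inner product $(s^\nu,s^{\nu'})=\nu!\,1\{\nu=\nu'\}$, multiplication by $s_i$ is adjoint to $\partial/\partial s_i$. Hence multiplication by $|s|^2$ is adjoint to the Laplacian $\Delta$ in $s_1,\dots,s_d$ (cf. [17], Chapter IV). Since
$$\Delta(s_1|s|^{2r})=2r(d+2r)\,s_1|s|^{2r-2},$$
induction shows that $s_1|s|^{2r}$ has squared norm $\prod_{i=1}^r2i(d+2i)$. As $d\le k-1$,
$$\|v_r\|^2=\|f\|^2\,\frac{(m-1-2r)!}{m!}\prod_{i=1}^r2i(d+2i)\le\frac{\|f\|^2}{mb_r}.$$
By orthogonality, the left side of (2.8) is at most $\|f\|^2/(m\sum_rb_r)$.

It remains to sum the $b_r$. Let $B$ have the beta distribution with parameters $(k/2,k/2)$, and let $\xi=2B-1$. Then $\xi$ is symmetric and $\xi^2$ is beta $(1/2,k/2)$, so
$$E\xi^{2r}=\prod_{i=1}^r\frac{2i-1}{k+2i-1},\qquad b_r=\binom{m-1}{2r}E\xi^{2r}.$$
Consequently
$$\sum_rb_r=E(1+\xi)^{m-1}=E(2B)^{m-1}=\prod_{i=0}^{m-2}\frac{k+2i}{k+i}=\frac1{\varepsilon_{m,k}}.\qquad∥$$

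**3. The minimax regret.** Suppose two priors $\Pi_+$ and $\Pi_-$ give a sample of size $m$ the same law. Then all the data have the same law under both, and the parallelogram identity gives, for every $G$ and every $n$,
$$\max_\pm\{R_n(G,\Pi_\pm)-R(\Pi_\pm)\}\ge\frac14E\int(\tilde F_+-\tilde F_-)^2dW.\tag{3.1}$$

We construct a pair for which a sample without ties discloses the estimation error, but in a sign convention that the past cannot reveal. The encoding is a variant of Shamir's [15] secret sharing scheme. Schemes in which any $m$ participants disclose just one function of their inputs are studied in [2]. The weights come from a lattice form of the Gaussian representation of the Curie–Weiss model [5].

**THEOREM 3.1.** *(a) If $m\to\infty$ and $k/m\to\infty$, then*
$$\rho(m,k,0)\ge\frac{1-o(1)}{4m}\prod_{i=0}^{m-1}\Big(1-\frac ik\Big).$$
*(b) For all $m\ge1$ and $k\ge2$, $\rho(m,k,0)\ge e^{-Cm}$.*

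PROOF. (a) *The priors.* Let $N=\lfloor k/2\rfloor$, and let $\ell$ be a prime between $k$ and $2k$. Let $\mathbb K$ be the field with $\ell^2$ elements, with basis $1,\omega$ over the integers modulo $\ell$. The $2N$ elements
$$w=y+j\omega,\qquad y\in\{0,1\},\quad1\le j\le N,$$
are called labels. Choose $t_0$ with $W([-t_0,t_0])\ge1-1/m$. Identify the pairs $(w,v)$, where $w$ is a label and $v\in\mathbb K$, with distinct real numbers. Place those with $y=1$ to the left of $-t_0$ and the others to the right of $t_0$.

Fix $0<b<1$ and put $\beta=4b/m$. For integers $J$, let
$$\theta_J=\{1+e^{-\beta(J-m/2)}\}^{-1}.$$
Draw $J$ with probability proportional to
$$\cosh^m\{\beta(J-m/2)/2\}\,\exp\{-\beta(J-m/2)^2/2\}.\tag{3.2}$$
Independently draw a uniform residue $U$ modulo $\ell$ and a uniform polynomial $g$ over $\mathbb K$ of degree at most $m-2$. Set
$$\phi_\pm(w)=\pm\{(J+U\omega)w^{m-1}-w^m\}+g(w).$$
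Under $\Pi_\pm$, the distribution $P$ has one atom $(w,\phi_\pm(w))$ for each label. Its mass is $\theta_J/N$ if $y=1$ and $(1-\theta_J)/N$ if $y=0$. Thus $P\in\mathcal P(k,0)$, and $F(t)=\theta_J$ for $|t|\le t_0$.

*The law of a sample.* Let the sample have labels $w_i=y_i+j_i\omega$, and put $S=\sum y_i$ and $Z=J-S$. Multiply (3.2) by $\theta_J^S(1-\theta_J)^{m-S}$. The joint probability of $J$ and the labels is then seen to be proportional to
$$\exp\{\beta(S-m/2)^2/2\}\,\exp\{-\beta Z^2/2\}.\tag{3.3}$$
So $Z$ is independent of the labels and is symmetric about zero.

If at most $m-1$ labels are distinct, the values of $g$ at them are independent and uniform. Given the labels, the sample then has the same law under both priors.

If all $m$ labels are distinct, knowing the values $\phi_\pm(w_i)$ is equivalent to knowing the polynomial of degree at most $m-1$ that interpolates them. This polynomial is $\phi_\pm(w)\pm\prod_i(w-w_i)$. Its coefficient of $w^{m-1}$ is
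$$\pm\Big(J+U\omega-\sum w_i\Big)=\pm\Big\{Z+\Big(U-\sum j_i\Big)\omega\Big\}.$$
Given $J$ and the labels, the $\omega$-coordinate of this coefficient and all the lower coefficients are independent and uniform. The sample therefore amounts to the labels, the residue $\zeta$ of $\pm Z$ modulo $\ell$, and independent noise. By the symmetry of $Z$, its law is again the same under both priors.

Represent $\zeta$ in $(-\ell/2,\ell/2)$. For distinct labels and $|t|\le t_0$, the two Bayes estimators are
$$\tilde F_\pm(t)=E_Z(\theta_{S\pm Z}\mid Z\equiv\zeta\bmod\ell),\tag{3.4}$$
where only $Z$ is averaged.

*The distance between the Bayes estimators.* Fix $K$, and suppose that $|S-m/2|$ and $|\zeta|$ are at most $K\sqrt m$. For large $m$ we have $\ell\ge m$ and $(\zeta+i\ell)^2-\zeta^2\ge i^2\ell^2/2$ for all integers $i$. Hence the conditional probability in (3.4) that $Z\ne\zeta$ is $O(e^{-bm})$. The logistic function has slope $1/4$ at zero, so uniformly on this range
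$$\tfrac12(\tilde F_+(t)-\tilde F_-(t))=b\zeta/m+o(m^{-1/2}).\tag{3.5}$$

Given $S$, the labels are distinct with probability
$$\lambda(S)=\prod_{i=0}^{S-1}(1-i/N)\prod_{i=0}^{m-S-1}(1-i/N).$$
At $S=\lfloor m/2\rfloor$ this equals
$$\prod_{i<m}\Big(1-\frac{\lfloor i/2\rfloor}N\Big)\ge\prod_{i<m}\Big(1-\frac i{2N}\Big)=\{1+O(m^2/k^2)\}\prod_{i<m}\Big(1-\frac ik\Big).$$
On our range, $\lambda(S+1)/\lambda(S)=(N-S)/(N-m+S+1)=1+O(\sqrt m/k)$. Since $m/k\to0$, it follows that uniformly on that range
$$\lambda(S)\ge(1-o(1))\prod_{i<m}(1-i/k).\tag{3.6}$$

By (3.3), $Z/\sqrt m$ converges in law to a centered normal variable $Z_0$ of variance $1/(4b)$. The law of $Y=(S-m/2)/\sqrt m$ has density at most $e^{2bY^2}$ with respect to its law under fair coin tossing. Under the latter, $\Pr(|Y|>y)\le2e^{-2y^2}$ by Hoeffding's inequality [7]. Since $b<1$, the quantity $\delta(K)=\sup_m\Pr(|Y|>K)$, computed under (3.3), tends to zero as $K\to\infty$.

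Now combine (3.1), (3.5), (3.6) and the independence of $Z$ from the labels:
$$\liminf\frac{m\,\rho(m,k,0)}{\prod_{i<m}(1-i/k)}\ge(1-\delta(K))\,b^2E(Z_0^2;|Z_0|\le K).$$
The right side tends to $b/4$ as $K\to\infty$. Letting $b\uparrow1$ proves (a).

(b) A sharper bound is in [11], but the following standard argument is enough. Choose $t_0$ with $W([-t_0,t_0])\ge1/2$. Put mass $\theta$ at a point left of $-t_0$ and mass $1-\theta$ at a point right of $t_0$. Give $\theta$ the densities $1\pm\Lambda(\theta)$, where $\Lambda$ is the Legendre polynomial of degree $m+1$ on $[0,1]$, normalized by $\Lambda(1)=1$. The first $m$ moments agree, and
$$\int_0^1\theta^{m+1}\Lambda(\theta)\,d\theta=\frac{\{(m+1)!\}^2}{(2m+3)!}=:\kappa_m\ge\frac{4^{-m-1}}{2m+3}.$$
With probability $1/(m+1)$ every observation falls at the left point. The Bayes estimators then differ by $2(m+1)\kappa_m$ on $[-t_0,t_0]$. So (3.1) is at least $\kappa_m^2$. ∥

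**THEOREM 3.2.** *Let $m\to\infty$ and $k=k(m)\ge2$. If $k/m^{3/2}\to\infty$, then*
$$4m\,\rho(m,k,0)\,e^{m^2/(2k)}\to1.$$
*Without that condition, $m\rho(m,k,0)\to0$ if and only if $k/m^2\to0$, and $4m\rho(m,k,0)\to1$ if and only if $k/m^2\to\infty$.*

PROOF. For $k\ge2m$, the logarithms of $\varepsilon_{m,k}$ and of $\prod_{i<m}(1-i/k)$ are both
$$-m^2/(2k)+O(m/k+m^3/k^2).$$
The first assertion follows from Theorems 2.2(a) and 3.1(a). For the others, pass to subsequences along which $k/m^2$ has a limit in $[0,\infty]$. Use Theorem 2.2(a) and (2.7) if the limit is zero, and the first assertion otherwise. ∥

**4. Distributions with infinite support.** The function $u$ of Section 2 has large variance when $P$ has many tiny atoms or a continuous part. We therefore change the kernel and use (2.3). We need the following result ([12], Theorem 16; see also [3], Theorem 1).

**THEOREM 4.1** (McAllester and Ortiz). *Let $s$ be the total probability of the values seen in a sample of size $a$ from a discrete distribution. Then $\Pr(s<Es-y)\le e^{-ay^2}$ for $y>0$.*

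Let $m\ge5$ and $a=\lfloor m/5\rfloor$, so that $a\ge m/9$. Take disjoint blocks $I_1,\dots,I_5$ of $a$ coordinates each. From the first two blocks of $\mathbf x\in\mathcal C^m$ we shall choose a set $B$ of cells and a number $\tau\in[0,1/a]$. The third block then gives a measure of total mass at most one,
$$\hat p(x)=\tau\,1\{x\in B\}\,\#\{j\in I_3:x_j=x\}.$$
Let $\bar F(t;z)$ be the sample distribution function of the fifth block of $z$. Define
$$\begin{aligned}h(\mathbf x,t;z)={}&\bar F(t;z)1\{[z]=\mathbf x\}\\&+\sum_{\emptyset\ne I\subset I_4}(-1)^{|I|-1}\big(1\{z_{\min I}\le t\}-\bar F(t;z)\big)\prod_{j\in I}\hat p(x_j)\prod_{j\notin I}1\{z_j\in x_j\}.\end{aligned}\tag{4.1}$$
Then $\sum_{\mathbf x}|h|\le2^a$, so $h$ is a kernel. In the term indexed by $I$, the observation $X_{\min I}$ is independent of the other factors. Hence
$$V_P(\mathbf x,t)=\prod_{j\in I_4}\{p(x_j)-\hat p(x_j)\}\;E_P\Big[(F(t)-\bar F(t;\mathbf X))\prod_{j\notin I_4}1\{X_j\in x_j\}\Big].$$
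Write $\|p-\hat p\|_1=\sum_x|p(x)-\hat p(x)|$. Since $E_P|F(t)-\bar F(t;\mathbf X)|\le1/(2\sqrt a)$, we obtain
$$\sum_{\mathbf x}|V_P(\mathbf x,t)|\le\frac3{2\sqrt m}\,E_P\|p-\hat p\|_1^a,\tag{4.2}$$
where on the right $\hat p$ is computed from $[\mathbf X]$.

**LEMMA 4.2.** *Fix $P$ and condition on the first two blocks. If $A\subset B$ has at most $k$ cells, then*
$$E_P\|p-\hat p\|_1^a\le\exp\big[-a^2\tau\{2p(A)-p(B)\}+a^2\tau^2(2k+5a/2)\big].$$

PROOF. Build $\hat p$ from zero, one observation of the third block at a time. Call a cell of $B$ *open* if currently $p(x)\ge\hat p(x)+\tau$, and *full* otherwise. Let $\xi_i$ be $1$, $-1$ or $0$ according as the $i$th observation falls in an open cell, in a full cell, or outside $B$. This observation increases $\|p-\hat p\|_1$ by at most $-\tau\xi_i$. Therefore
$$\|p-\hat p\|_1\le1-\tau\sum\xi_i\le\exp\Big(-\tau\sum\xi_i\Big).$$
At any stage, the full cells of $A$ have total probability at most $\sum_{x\in A}(\hat p(x)+\tau)\le\tau(a+k)$. So the mean of $\xi_i$, given the earlier observations, is at least
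$$\mu=2p(A)-p(B)-2\tau(a+k).$$
By Hoeffding's lemma [7], the conditional mean of $e^{-a\tau\xi_i}$ is at most $\exp(-a\tau\mu+a^2\tau^2/2)$. Multiply these $a$ bounds. ∥

Let $G_n$ be given by (2.2) and (4.1). For statistics $\gamma_n\in(0,1]$, let $G_n^*(t)$ be the point nearest to $G_n(t)$ in the interval with center $\hat F_{n+1}(t)$ and half-length $(m\gamma_n)^{-1/2}$.

**LEMMA 4.3.** *Suppose $\gamma_n$ converges in probability to a constant $\gamma>0$, and $E\|p-\hat p\|_1^a\le5\gamma$ for every finite partition. Then $\rho(G^*,\Pi)\le32\sqrt\gamma/m$.*

PROOF. By (2.3), (2.5) and (4.2),
$$\limsup E\int|G_n-\tilde F|\,dW\le\frac{15\gamma}{2\sqrt m}.$$
The value $G_n^*(t)$ lies in $[0,1]$ and is a Lipschitz function of the half-length. We may therefore replace that half-length by its limit $\kappa=(m\gamma)^{-1/2}$. Let $\tilde F^*$ be the corresponding truncation of $\tilde F$. Then
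$$(G_n^*-\tilde F)^2\le2(G_n^*-\tilde F^*)^2+2(\tilde F^*-\tilde F)^2\le4\kappa|G_n-\tilde F|+2\kappa^{-2}(\tilde F-\hat F_{n+1})^4.$$
By Jensen's inequality, $E(\tilde F-\hat F_{n+1})^4\le E(F-\hat F_{n+1})^4\le m^{-2}$ at each $t$. The limiting regret is thus at most $(30\sqrt\gamma+2\gamma)/m$. ∥

**THEOREM 4.4.** *For all $m\ge5$, $k\ge2$ and $0\le\eta<1/2$,*
$$\frac cm\exp\Big(-\frac{Cm^2}{m+k}\Big)\le\rho(m,k,\eta)\le\frac{32}m\exp\Big(-\frac{c(1-2\eta)^2m^2}{m+k}\Big).$$
*In particular, for fixed $\eta<1/2$ and $m\to\infty$, $m\rho(m,k,\eta)\to0$ if and only if $k/m^2\to0$.*

PROOF. Take $B=\mathcal C$ and $\tau=(1-2\eta)/(4k+5a)$. For $P\in\mathcal P(k,\eta)$, some set $A$ of at most $k$ cells has $2p(A)-1\ge1-2\eta$. Lemma 4.2 then bounds $E\|p-\hat p\|_1^a$ by
$$\gamma=\exp\{-a^2(1-2\eta)^2/(8k+10a)\}.$$
The upper bound follows from Lemma 4.3 with $\gamma_n=\gamma$.

For the lower bound, note that $\rho(m,k,\eta)\ge\rho(m,k,0)$. By Theorem 3.1(a), there is an absolute constant $K$ such that $\rho(m,k,0)\ge e^{-m^2/k}/(5m)$ whenever $m\ge K$ and $k\ge Km$. Theorem 3.1(b) covers the remaining cases. ∥

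The estimators so far use the value of $k$. The next one uses no information about the prior. Let $D$ be the number of distinct values in a sample, and let $T=m-D$ be the number of repetitions.

**THEOREM 4.5.** *For each $m\ge5$ there is one sequence $G^*$ such that, for every prior $\Pi$,*
$$\rho(G^*,\Pi)\le\frac{32}m\big\{E\exp(-c_0T^2/m)\big\}^{1/2}.\tag{4.3}$$
*Here $c_0$ is an absolute constant, and $c_0=10^{-5}$ will do.*

PROOF. Let $B$ be the set of cells seen in the first block, and let $s=p(B)$. Let $\hat s$ be the proportion of the second block that falls in $B$, and take $\tau=\hat s/(9a)$. With $A=B$ and $k=a$, the bound of Lemma 4.2 becomes
$$\exp[a\{(\hat s-s)^2-s^2\}/18].$$
Given the first block, $\Pr\{a(\hat s-s)^2>y\}\le2e^{-2y}$, so the mean of $\exp\{a(\hat s-s)^2/18\}$ is at most $37/35$.

Put $\sigma_i=\sum_xp(x)\{1-(1-p(x))^i\}$, so that $E_Ps=\sigma_a$. Theorem 4.1 with $y=\sigma_a/5$ gives
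$$E_P\|p-\hat p\|_1^a\le\tfrac{37}{35}E_Pe^{-as^2/18}\le\tfrac{74}{35}e^{-a\sigma_a^2/29}.\tag{4.4}$$

Every repeated value is a repeated cell. Also $\sigma_i$ is nondecreasing and concave in $i$, with $\sigma_0=0$. Hence
$$E_PT\le\sum_{i<m}\sigma_i\le m^2\sigma_a/a.$$
By Markov's inequality, $T\le2m^2\sigma_a/a$ with probability at least $1/2$. Therefore
$$e^{-a\sigma_a^2/29}\le2E_P\exp\{-a^3T^2/(116m^4)\}\le2E_Pe^{-c_0T^2/m}.$$
Insert this in (4.4) and average over $P$. The hypothesis of Lemma 4.3 then holds with $\gamma=Ee^{-c_0T^2/m}$, and with $\gamma_n$ the average of $e^{-c_0T^2/m}$ over the past samples. ∥

The right side of (4.3) can be estimated consistently from the past, so the guarantee can be checked from the data. For a fixed prior under which $P$ almost surely has at least one atom, $T^2/m\to\infty$ in probability, and the bound is $o(1/m)$.

**5. The performance of $G^*$ relative to earlier estimators.** Let $\Pi_\alpha$ be the Dirichlet process prior with $\alpha(\mathbb R)=M$, and let $F_0$ be the distribution function of $\alpha/M$. The Bayes estimator is $\tilde F_\alpha=\pi_mF_0+(1-\pi_m)\hat F_{n+1}$ [6].

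Applied to the indicators $1\{X\le t\}$, with the other observations as predictors, the hold-out method of [8] aims at the average of the $m$ Bayes estimators that omit one observation each. Under $\Pi_\alpha$ this average is $\pi_{m-1}F_0+(1-\pi_{m-1})\hat F_{n+1}$. By the moment formulas of [10], its regret is
$$(\pi_{m-1}-\pi_m)^2\,\frac{M+m}{m(M+1)}\int F_0(1-F_0)\,dW,$$
which is of order $m^{-4}$ unless the integral vanishes.

The next theorem shows that the regret of $G^*$ is exponentially small, although $G^*$ makes no use of the Dirichlet form. It also shows that, for large $m$, the estimator (1.3) depends very little on the part of the Dirichlet assumption that samples of size $m$ cannot test.

**THEOREM 5.1.** *Let $m\ge5$, and let $\Pi$ be any prior, Dirichlet or not, that gives a sample of size $m$ the same law as $\Pi_\alpha$ does. Let $G^*$ be as in Theorem 4.5 and let $K=\{K_n\}$ be given by (1.3). Then*
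$$\rho(G^*,\Pi)\le C_Me^{-c_0m/8},\qquad\rho(K,\Pi)\le4C_Me^{-c_0m/8},$$
*where $C_M$ depends only on $M$.*

PROOF. By the urn scheme of [4], the $(i+1)$st observation is new with conditional probability at most $M/(M+i)$. Hence
$$Ee^D\le\prod_{i<m}\Big(1+\frac{2M}{M+i}\Big)\le\exp\{2+2M(1+\log m)\}.$$
Splitting according to whether $D\le m/2$ gives
$$Ee^{-c_0T^2/m}\le e^{-c_0m/4}+e^{-m/2}Ee^D.$$
The first assertion now follows from (4.3).

Under the common law of the data, $K_n-\tilde F_\alpha\to0$ in mean square. If $\tilde F$ is the Bayes estimator for $\Pi$, then
$$\rho(K,\Pi)=E\int(\tilde F_\alpha-\tilde F)^2dW\le2\rho(G^*,\Pi_\alpha)+2\rho(G^*,\Pi).\qquad∥$$

**6. Estimation of the mean of a bounded distribution.** Now let the $P_i$ be distributions on $[0,1]$, and let $\mu=\int x\,dP_{n+1}(x)$ be estimated under squared error. Define the limiting regret and its minimax value as in (1.2) and (1.4).

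**THEOREM 6.1.** *Theorems 2.2, 3.1, 3.2, 4.4 and 4.5 hold for this problem, with the variance of $P$ in place of $\int F(1-F)\,dW$.*

PROOF. In the upper bounds, replace $1\{z\le t\}$ by $z$ and omit the integration over $t$. The proofs used only that this function of $z$ takes values in $[0,1]$.

In Theorem 3.1, put the atoms of total mass $\theta$ in $[1-\delta,1]$ and the others in $[0,\delta]$. Then $|\mu-\theta|\le\delta$, so each Bayes estimator is within $\delta$ of the corresponding posterior mean of $\theta$. Let $\delta\to0$ with $m$ and $k$ fixed. ∥

We close with the limits of these results. They concern what an unlimited past can achieve: the remainder $\delta_n$ becomes small only when $n$ is at least exponential in $m$. We have not determined the constant in the exponent when $k=O(m)$, the threshold when $\eta\ge1/2$, or whether $T^2/m$ in (4.3) is best possible. Finally, the two priors of Theorem 3.1(a) draw their atoms from one known set of at most $4k^3$ points. So when the possible values are known in advance, the number of values at which the worst-case regret ceases to be $o(1/m)$ lies between the orders $m^2$ and $m^6$. Its exact order remains open.
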